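# Identifying Formation Mechanisms in Mixed Attachment Networks with Concave Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the history of a growing network reveals about a mixture of unknown attachment mechanisms. Each new node creates $m$ edges in groups of $b$. Each group draws a hidden kernel from a mixing distribution and then selects its targets independently. Kernels are nondecreasing and concave, and grow at most in proportion to $m$ plus the number of attachment edges received. We prove that the laws of two such histories are either equivalent or mutually singular. They are equivalent exactly when the limiting degree distributions coincide and the moments of order $b+1$ of the normalized kernels agree up to one explicit term. Apart from that term, growth therefore reveals one more moment than independent groups of $b$ observations would, and nothing further. For $b=1$ and a mixture of random attachment with one unknown non-affine kernel, the contribution of each mechanism can be estimated from $n$ nodes with an error of order $(\log n)^{-1/2}$, and this order is optimal. If the unknown kernel is affine, the contribution is not identifiable.

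*Keywords:* Growing networks, Mixture models, Identifiability.

## 1 Introduction

Preferential attachment [4] is often combined with other rules to describe empirical networks, and the fitted weight of each rule is read as the share of edges that it creates. Medina, Finke, and Rocha [11] study this problem for random and linear preferential attachment. They give conditions for the likelihood of the history to have a maximum, compute it by expectation maximization, and evaluate the estimate through the limiting degree distribution. Their aim is to connect an observed network with the mechanisms that formed it.

That approach takes the mechanisms as known, which they seldom are. Overgoor, Benson, and Ugander [12] fit weights and kernels together, and observe a trade-off between the share of random attachment and the exponent of the preferential kernel. The separation of mixtures is examined by simulation in [2, 10]. For trees grown by a single kernel, a nonparametric estimator is proved consistent in [8] and parametric estimators are proved asymptotically normal in [7]. The work in [13] gives minimax rates for mechanism weights in static graphs with conditionally independent edges. These results leave open whether a mixture of unknown growth mechanisms can be identified at all, or even distinguished from one mechanism.

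The limiting degree distribution cannot settle the question, because every mixture considered here has the same limit as a single averaged kernel. In a mixture, however, each mechanism is normalized separately. The normalizing constants fluctuate as the network grows, and these fluctuations probe the mixture. We show that their first-order effect carries an infinite amount of information, while all higher orders together carry a finite amount.

Two ideas from other fields lie behind this argument. Derivatives of choice probabilities determine the moments of a mixed logit model when covariates can be varied [6]. In stochastic approximation, the fluctuations of the iterates carry logarithmically growing information about a slope [9]. Here the state is infinite-dimensional and may have a power-law tail. The branching process embedding for single kernels [16] is also unavailable when there are several normalizing constants, an obstacle met in [5] for networks with communities.

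We make three contributions, all for the concave kernels of Definition 1. First, we bound the fluctuations of the degree counts from above and below for an arbitrary mixing distribution (Theorem 1 and Lemma 5). Second, we give a necessary and sufficient condition for two mixing distributions to be distinguishable from one history (Theorem 2). This is the main result. Third, when each edge draws its own mechanism, we find the optimal rate for estimating the contribution of random attachment mixed with one unknown non-affine kernel (Theorems 3 and 4).

Section 2 defines the model. Section 3 studies the degree counts, and Section 4 compares likelihoods. Section 5 constructs the estimator. Section 6 derives consequences for finite mixtures, and Section 7 concludes.

## 2 The Network Model

Fix integers $m\ge1$ and $\hat m\ge0$, and a divisor $b$ of $m$. The network $G_t$ has $t$ nodes. The seed $G_{t_0}$ is a fixed directed graph with $t_0\ge\max(\hat m,1)$ nodes, each of in-degree at least $\hat m$. The *degree* $k_t(v)\in\mathbb N=\{0,1,\dots\}$ of a node is its in-degree minus $\hat m$. We write $\Delta h(k)=h(k+1)-h(k)$.

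**Definition 1.** A *kernel* is a nondecreasing concave function $f$ on $\mathbb N$ with $f(0)=1$ and $f(1)\le1+1/m$. Positive multiples of a kernel are identified with it. The set $\mathcal K$ of kernels is convex, and compact under pointwise convergence. A *mixing distribution* is a Borel probability measure $\mu$ on $\mathcal K$.

The constant kernel $1$ is random attachment. Every nondecreasing concave function from $(0,\infty)$ to $(0,\infty)$, evaluated at $k+m$, gives a kernel. Examples are $(k+m)^r$ for $0\le r\le1$. When $\hat m=0$, the quantity $k+m$ is the usual total degree of a non-seed node. The linear in-degree rule of [11] belongs to $\mathcal K$ exactly when $\hat m\ge m$.

**Definition 2.** The network $G_{t+1}$ is obtained from $G_t$ as follows.

1. *Growth.* A node is added with $m$ outgoing edges, divided into $m/b$ groups of size $b$.
2. *Attachment.* Each group independently draws a kernel $f$ from $\mu$. Given $f$, each edge of the group independently selects a node $v$ of $G_t$ with probability $f(k_t(v))/\sum_u f(k_t(u))$.
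3. *Response.* A uniformly chosen set of $\hat m$ nodes of $G_t$ sends edges to the new node.

Thus $b=1$ means that each edge has its own mechanism, and $b=m$ that each new node does. Parallel edges are allowed, which makes the product likelihood used in [11] exact. The *history* records the ordered targets and the responses, but not the kernels. Its law is $\mathbb P_\mu$, and $\mathcal F_t$ denotes the history up to $G_t$.

Let $p_t(k)$ be the fraction of nodes of degree $k$, and $H_t(k)$ the number of nodes of degree greater than $k$. The sum of the degrees is $mt+\kappa$, where $\kappa$ depends only on the seed. We write $\langle h,q\rangle=\sum_kh(k)q(k)$ and $\|h\|=\sup_k|h(k)|$. Positive constants $c$ and $C$ are deterministic, do not depend on time, and may change from line to line.

## 3 In-degree Distribution

This section finds the limit of $p_t$ and then controls the deviations from it.

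**Lemma 1.** *There is a distribution $p$ on $\mathbb N$ with mean $m$ such that, with*
$$g=\frac f{\langle f,p\rangle},\qquad F=\int g\,d\mu,\qquad a=mF,\qquad Q(k)=\sum_{j>k}p(j),$$
*we have*
$$Q(k)=a(k)p(k)=\prod_{j\le k}\frac{a(j)}{1+a(j)}.\tag{1}$$

*Proof.* For $h\in\mathcal K$ and $0<s\le m$, let
$$\Sigma(s,h)=\sum_k\prod_{j\le k}\frac{sh(j)}{1+sh(j)}.$$
Since $h(j)\le1+j/m$, dominated convergence shows that $\Sigma$ is finite and jointly continuous for $s<m$. It is strictly increasing in $s$ and tends to $0$ as $s\downarrow0$. As $s\uparrow m$, it increases to $\Sigma(m,h)\ge\Sigma(m,1)=m$. Hence $\Sigma(s,h)=m$ has a unique solution $s(h)$, which is continuous in $h$.

The products at $s=s(h)$ are the tails of a distribution $p^h$ with mean $m$. By Scheffé's lemma, $h\mapsto p^h$ is continuous in the norm $\sum_k(1+k)|q(k)|$. The map sending $h$ to the kernel proportional to $\int f/\langle f,p^h\rangle\,d\mu$ is therefore continuous. It has a fixed point $h$ by the Schauder–Tychonoff theorem. For $p=p^h$, the ratio $Q/p=s(h)h$ is a multiple of $F$. The multiple is $m$, because $\sum_kQ(k)=m$ and $\langle F,p\rangle=1$. ∎

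Fix such a $p$. From now on $g$ denotes a kernel normalized by $\langle g,p\rangle=1$. Definition 1 gives
$$\tfrac12\le g(0)\le1,\qquad g(k)\le g(0)(1+k/m),\qquad 0\le m\Delta g\le g(0),\tag{2}$$
and the same bounds hold for $F$.

Put $\beta=\Delta a(0)$ and $\gamma=\lim_k\Delta a(k)$, so that $\gamma\le\beta\le F(0)$. If $F(0)=1$, then $F$ is constant, so $\beta<1$ in all cases. Averaging $F(k)\ge F(0)+\gamma k/m$ against $p$ gives $\gamma\le1/2$. By (1), for every $\varepsilon>0$,
$$Q(k)=O(k^{-2+\varepsilon}),\qquad\sum_k(1+k)^{2-\varepsilon}p(k)<\infty.\tag{3}$$

Define
$$Z_t=H_t-tQ,\qquad x_t(g)=\langle g,p_t-p\rangle,\qquad\pi_t^g=\frac{gp_t}{1+x_t(g)}.$$
Then $\sum_kZ_t(k)=\kappa$ and $\frac12\le1+x_t(g)\le C$. Under any kernel, an edge selects a given node of degree $k$ with probability between $c/t$ and $2(1+k)/t$. If $\Delta h$ is bounded, summation by parts gives
$$t\langle h,p_t-p\rangle=\langle\Delta h,Z_t\rangle.\tag{4}$$

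The increment $H_{t+1}-H_t$ is a sum of $m$ unit vectors. They are located at the degrees of the targets, unless some node is selected more than once. Since $\pi_t^g=gp_t-x_t(g)\pi_t^g$, every bounded $\varphi$ satisfies
$$\mathbb E[\langle\varphi,Z_{t+1}-Z_t\rangle\mid\mathcal F_t]=\langle a\varphi,p_t-p\rangle-m\int\langle\varphi,\pi_t^g\rangle x_t(g)\,d\mu+E_t(\varphi).\tag{5}$$
The last term accounts for repeated selections and obeys
$$|E_t(\varphi)|\le\frac C{t^2}\sum_v(1+k_t(v))^2\sup_{j\ge k_t(v)}|\varphi(j)|.\tag{6}$$

**Lemma 2.** *There is $c_0>0$ such that, almost surely and for every $\varepsilon>0$,*
$$\eta_t:=\sum_k(1+k)|p_t(k)-p(k)|=O(t^{-c_0}),\qquad U_t:=\sum_v(1+k_t(v))^2=O(t^{1+\varepsilon}).$$
*In particular, the distribution $p=p^\mu$ of Lemma 1 is unique.*

*Proof.* Fix a large $n$ and let $n^{3/4}\le t\le n$. Let $\psi$ be the convex function that vanishes on $[0,\infty)$ and has $\psi'(z)=\max(z/\sqrt n,-1)$ for $z\le0$. Put $\Phi_t=\sum_k\psi(Z_t(k))$ and $\varphi=\psi'(Z_t)$. Since $Z_t^-\le tQ$ and $Q(k)\le C(1+k)^{-3/2}$,
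$$0\le\|Z_t^-\|_1-\Phi_t\le\sum_k\min(tQ(k),\sqrt n)\le Ct^{2/3}n^{1/6}\le Ctn^{-1/12}.\tag{7}$$

Taylor's formula gives $\Phi_{t+1}\le\Phi_t+\langle\varphi,Z_{t+1}-Z_t\rangle+2m^2/\sqrt n$. We bound the three terms of (5).

As $|\varphi|\le\sqrt n\,Q$, splitting (6) at degree $\sqrt n$ gives $|E_t(\varphi)|\le Cn^{-1/4}$. With $Z_t(-1)=0$, convexity gives
$$t\langle a\varphi,p_t-p\rangle\le\sum_ka(k)\big[\psi(Z_t(k-1))-\psi(Z_t(k))\big]\le\langle\Delta a,Z_t^-\rangle.$$
Let $y_g=-\langle\varphi,\pi_t^g\rangle\in[0,1]$. By (4), the first two terms of (5) add up to at most
$$\frac mt\int\big\langle\Delta g,(1-y_g)Z_t^-+y_gZ_t^+\big\rangle\,d\mu\le\frac\beta t\big(\|Z_t^-\|_1+|\kappa|\big).$$
Hence $\mathbb E\Phi_{t+1}\le(1+\beta/t)\mathbb E\Phi_t+Cn^{-1/12}$. Start from $\Phi_t\le mt$ at $t=\lceil n^{3/4}\rceil$ and use (7) to obtain
$$\mathbb E\|Z_n\|_1\le C\big(n^{(3+\beta)/4}+n^{11/12}\big).$$

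Apply the Markov inequality and the Borel–Cantelli lemma along $n=j^N$, with $N$ a large integer. Since $\|Z_{t+1}-Z_t\|_1\le2m$, it follows that $\|Z_t\|_1=O(t^{1-c})$ almost surely. Moreover, $\sum_k(1+k)(p_t-p)(k)=\kappa/t$, so for every $K\ge1$,
$$\eta_t\le\frac{|\kappa|}t+2\sum_k(1+k)(p_t-p)^-(k)\le\frac{|\kappa|}t+\frac{CK\|Z_t\|_1}t+CK^{-1/2}.$$
Taking $K$ to be a small power of $t$ proves the first claim.

An edge that selects a node of degree $k$ increases $U_t$ by at most $2(1+k)+2m$. Also $1/(1+x_t(g))\le1+2\eta_t$, $\eta_t\le C$, and $a(k)\le(\frac12+\varepsilon)(1+k)+C$. Therefore $N_t=U_t/t^{1+2\varepsilon}$ satisfies
$$\mathbb E[N_{t+1}\mid\mathcal F_t]\le(1+C\eta_t/t)N_t+Ct^{-1-2\varepsilon}.$$
The Robbins–Siegmund theorem [15] states that a nonnegative process satisfying such an inequality has a finite limit when both adapted perturbations are almost surely summable. This proves the second claim. ∎

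Section 4 needs $x_t(g)$ to decay faster than $t^{-1/4}$, which Lemma 2 does not provide. The next two lemmas supply this bound through a monotonicity property of the linearized dynamics.

**Definition 3.** For $\theta\in[1,4]$, let
$$w(k)=\prod_{j\le k}\frac{a(j)}{\theta+a(j)},\qquad\rho=\frac{\langle\Delta a,w\rangle}{\langle1,w\rangle}.$$
The value $\theta$ is *admissible* if $gp/w$ is nondecreasing for $\mu$-almost every nonconstant $g$.

We pay particular attention to the mixtures
$$\mu=(1-\alpha)\delta_1+\alpha\delta_f,\qquad0<\alpha\le1,\quad f\in\mathcal K\text{ not affine}.\tag{8}$$

**Lemma 3.** *There is an admissible $\theta$ with $\rho<3/4$. Under (8), there is one with $\rho<1/2$.*

*Proof.* Clearly $\gamma\le\rho\le\beta$. The identity $a(k+1)w(k)=(\theta+a(k+1))w(k+1)$, together with $aw\le aQ\to0$, gives
$$\langle\Delta a,w\rangle=\theta\langle1,w\rangle-a(0).$$
For $\theta=1$ this reads $\langle\Delta a,Q\rangle=m-a(0)$. Since $w\le Q$, it follows that $\theta\langle1,w\rangle\le m$. Hence
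$$\rho\le\theta(1-F(0)).\tag{9}$$

By (1), $p(k+1)/p(k)=a(k)/(1+a(k+1))$. Thus $p/w$ is nondecreasing if $\theta a(k)\ge a(k+1)(1+\Delta a(k))$ for all $k$. By (2), this holds for $\theta=(1+1/m)(1+\beta)$, which is therefore admissible.

If $\beta<3/4$, then $\rho<3/4$. If $\beta\ge3/4$ and $m\ge2$, then (9) gives $\rho\le\frac32(1-\beta^2)\le\frac{21}{32}$. The case $\beta\ge3/4$ and $m=1$ cannot occur, since it would give $1\ge a(0)+\beta Q(0)\ge\frac34+\frac34\cdot\frac37>1$.

Under (8), take $\theta=1$. Then $gp/w=g/(m(1-\alpha+\alpha g))$ is nondecreasing. Since $F$ is not affine, the inequality $F(k)\le F(0)(1+k/m)$ is strict for some $k$. Hence $F(0)>1/2$, and (9) applies. ∎

Fix $\theta$ as in Lemma 3. Put $d_g=\langle\Delta g,w\rangle/\langle1,w\rangle$, and define
$$A\varphi=\Delta(a\varphi),\qquad B\varphi=m\int(d_g-\Delta g)\langle g\varphi,p\rangle\,d\mu.$$

**Lemma 4.** *Let $\rho<\rho'<1$ and $t_1=\max(t_0,4)$. For $n\ge t_1$ and $\|\varphi\|\le1$, there are deterministic functions $\varphi_t$, $t_1\le t\le n$, with $\varphi_n=\varphi$ and*
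$$\varphi_t-\varphi_{t+1}=\frac{A\varphi_t+B\varphi_{t+1}}t,\qquad\|\varphi_t\|\le C(n/t)^{\rho'}.\tag{10}$$
*The constant does not depend on $n$ or $\varphi$.*

*Proof.* Define the positive operator
$$R_th(k)=\frac t{t+a(k)}\sum_{j\ge k}h(j)\prod_{i=k+1}^j\frac{a(i)}{t+a(i)}.$$
If $\chi\ge0$ and $\chi-A\chi/t\ge h\ge0$, then iterating this inequality in $k$ gives $R_th\le\chi$. As $A1\le\beta$, we get $R_t1\le t/(t-\beta)$. For bounded $h$, the function $u=R_th$ is therefore bounded, and it solves $u-Au/t=h$. Set
$$\varphi_t=R_t(I+B/t)\varphi_{t+1},$$
so that the equation in (10) holds.

Let $\mathcal C$ be the cone of bounded functions $h$ such that $\bar h(j):=\sum_{k\ge j}w(k)h(k)\ge0$ for every $j$. Multiplying $u-Au/t=h$ by $w$ and summing over $k\ge j$ gives
$$(t+a(j))\bar u(j)=t\bar h(j)+(\theta+a(j))\bar u(j+1).$$
If $h\in\mathcal C$, then $\bar u(j)^-\le\bar u(j+1)^-$ because $t\ge\theta$. Since $\bar u(j)\to0$, the operator $R_t$ preserves $\mathcal C$.

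Admissibility and summation by parts give $\langle gh,p\rangle\ge0$ for $h\in\mathcal C$ and almost every nonconstant $g$. The function $d_g-\Delta g$ is nondecreasing and has $w$-mean zero, so it belongs to $\mathcal C$. It vanishes when $g$ is constant. Hence $B$ also preserves $\mathcal C$.

Since $B1=\rho-A1$, the comparison above gives $R_t(I+B/t)1\le1+\rho/(t-1)$. Nonnegative bounded functions belong to $\mathcal C$, so backward induction shows that
$$\lambda_t\pm\varphi_t\in\mathcal C,\qquad\lambda_t=\prod_{s=t}^{n-1}\Big(1+\frac\rho{s-1}\Big)\le C(n/t)^\rho.$$
Thus $|\langle g\varphi_t,p\rangle|\le\lambda_t$ for almost every nonconstant $g$, and $\|B\varphi_t\|\le C(n/t)^\rho$.

Because $\gamma\le\rho<\rho'$, there is $K$ with $\Delta a(K)\le\rho'$. The bounded function $\chi=\max(a(K)/a,1)$ satisfies $A\chi\le\rho'\chi$. Hence $R_t\chi\le\chi/(1-\rho'/t)$, and $R_t\cdots R_s$ has norm at most $C(s/t)^{\rho'}$. The bound in (10) now follows from
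$$\varphi_t=R_t\cdots R_{n-1}\varphi+\sum_{s=t}^{n-1}\frac1sR_t\cdots R_sB\varphi_{s+1}.\qquad∎$$

**Theorem 1.** *For every mixing distribution on $\mathcal K$, there are $\sigma\in[1/2,3/4)$, an almost surely finite $\Gamma$, and random variables $W_n(\varphi)$ such that, for all $n$ and $\|\varphi\|\le1$,*
$$|\langle\varphi,Z_n\rangle|\le|W_n(\varphi)|+\Gamma n^\sigma,\qquad\mathbb EW_n(\varphi)^4\le Cn^{4\sigma}.$$
*Under (8), one can take $\sigma=1/2$.*

*Proof.* Choose $\rho'\in(\rho,3/4)$ with $\rho'\ne1/2$, and with $\rho'<1/2$ under (8). Let $\sigma=\max(\rho',1/2)$ and
$$W_n(\varphi)=\sum_{t=t_1}^{n-1}\big\langle\varphi_{t+1},Z_{t+1}-\mathbb E[Z_{t+1}\mid\mathcal F_t]\big\rangle.$$
The summands are martingale differences bounded by $C(n/t)^{\rho'}$. By Azuma's inequality, every moment of $W_n(\varphi)/n^\sigma$ is bounded uniformly in $n$ and $\varphi$.

Equation (10) shows that $A\varphi_t$ is bounded, so (4) applies to $a\varphi_t$. By (5) and (10), the conditional mean of $\langle\varphi_{t+1},Z_{t+1}\rangle-\langle\varphi_t,Z_t\rangle$ equals
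$$\langle a(\varphi_{t+1}-\varphi_t),p_t-p\rangle-m\!\int\!\langle\varphi_{t+1},\pi_t^g-gp\rangle x_t(g)\,d\mu-\frac{m\kappa}t\!\int\! d_g\langle g\varphi_{t+1},p\rangle\,d\mu+E_t(\varphi_{t+1}).$$
Here $\|\pi_t^g-gp\|_1\le2\eta_t$, and (10) gives
$$|\varphi_{t+1}(k)-\varphi_t(k)|\le C(n/t)^{\rho'}\min\{1,(1+k)/t\}.$$

Let $e_t=\int|\langle\Delta g,Z_t\rangle|\,d\mu$ and $0<\varepsilon<\rho'$. By (3) and (6), the conditional mean is at most
$$C(n/t)^{\rho'}\big(\eta_te_t/t+U_t/t^2+t^{\varepsilon-1}\big)$$
in absolute value. Summing over $t$ and using Lemma 2 gives, almost surely,
$$\sup_{\|\varphi\|\le1}|\langle\varphi,Z_n\rangle-W_n(\varphi)|=O\Big(n^{\rho'}+\sum_{t<n}(n/t)^{\rho'}t^{-1-c_0}e_t\Big).\tag{11}$$

The moment bounds, Jensen's inequality, and the Borel–Cantelli lemma give $\int|W_n(\Delta g)|\,d\mu=O(n^{\sigma+c_0/2})$ almost surely. If $e_t=O(t^y)$, then (11) is $O(n^{\rho'}+n^{y-c_0/2})$, and so
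$$e_n=O\big(n^{\sigma+c_0/2}+n^{y-c_0/2}\big).$$
Starting from $y=1$, finitely many repetitions give $y=\sigma+c_0/2$. Then (11) is $O(n^\sigma)$. ∎

**Corollary 1.** *Let $\nu$ be any mixing distribution, with its kernels normalized by $p=p^\mu$. Then $\sum_t\int x_t(g)^4\,d\nu<\infty$ holds $\mathbb P_\mu$-almost surely. Under (8), with $g=f/\langle f,p\rangle$,*
$$\sum_{t\le n}x_t(g)^2=O_{\mathbb P}(\log n),\qquad\|Z_n\|=O_{\mathbb P}(n^{3/4}).$$

*Proof.* The first two claims follow from (4), Theorem 1, and Fubini's theorem, since $4\sigma-4<-1$. For the last claim, apply the fourth-moment bound to the indicators of the $O(n)$ possible degrees and take a union bound. For larger $k$, we have $|Z_n(k)|=nQ(k)\le C$. ∎

The next lemma is a lower bound. It shows that every non-affine degree statistic with bounded increments keeps fluctuating.

**Lemma 5.** *If $\Delta h$ is bounded and not constant, then almost surely*
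$$\liminf_{n\to\infty}\frac1{\log n}\sum_{t\le n}\langle h,p_t-p\rangle^2>0.$$

*Proof.* Assume $\|\Delta h\|\le1$, and fix $i,j$ with $d=\Delta h(i)-\Delta h(j)>0$. The vector of degrees is a Markov chain, and $S_t=t\langle h,p_t-p\rangle$ is a $1$-Lipschitz function of this vector in $\ell^1$.

Couple two copies of the chain by using the same kernels and coupling each target maximally. Suppose that the vectors are at distance $D$ at time $t$. Since $f\ge1$ and $\Delta f\le1/m$, each pair of targets differs with probability at most $D/(mt)$. Each such mismatch increases the distance by at most $2$. The expected distance thus grows by a factor of at most $1+2/t$ per step. Within a window $[n,(1+\lambda)n]$ with $\lambda\le1$, it stays below $4D$, and the expected number of mismatches is at most $4D\lambda$.

Fix $N$ in this window and let $Y_t=\mathbb E[S_N\mid\mathcal F_t]$ for $n\le t\le N$. Two outcomes of one step are at distance at most $2m$, so $|Y_{t+1}-Y_t|\le8m$.

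Next compare an outcome with $m$ distinct targets of degree $i$ and an outcome with $m$ distinct targets of degree $j$. Their values of $S_{t+1}$ differ by $md$. Under the coupling, this difference persists until time $N$ unless a mismatch occurs or one of these $2m$ nodes is selected again. That event has probability at most $C\lambda$. On it, the difference changes by at most $4m$ plus twice the number of mismatches. The two values of $Y_{t+1}$ therefore differ by at least $md-C\lambda$.

Fix $\lambda$ so small that $md-C\lambda\ge d/2$ and $m\lambda\le\min(p(i),p(j))/4$. Suppose that $n$ is large and
$$p_n(i)\ge p(i)/2,\qquad p_n(j)\ge p(j)/2.\tag{12}$$
Both kinds of outcome then have conditional probability at least $c$ throughout the window. Hence $\operatorname{Var}(Y_{t+1}\mid\mathcal F_t)\ge c$. For $N\ge(1+\lambda/2)n$, this bound and Azuma's inequality give
$$\mathbb E[S_N^2\mid\mathcal F_n]\ge Y_n^2+cn,\qquad\mathbb E[S_N^4\mid\mathcal F_n]\le C(Y_n^4+n^2)\le C\,\mathbb E[S_N^2\mid\mathcal F_n]^2.$$

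Let $J$ be the sum of $S_N^2$ over these $N$. Then $\mathbb E[J\mid\mathcal F_n]\ge cn^2$, and Minkowski's inequality gives $\mathbb E[J^2\mid\mathcal F_n]\le C\,\mathbb E[J\mid\mathcal F_n]^2$. By the Paley–Zygmund inequality, on the event (12),
$$\mathbb P\Big(\sum_{n<N\le(1+\lambda)n}(S_N/N)^2\ge c\ \Big|\ \mathcal F_n\Big)\ge c.$$
By Lemma 2, (12) holds for all large $n$. Consider consecutive windows $n_{l+1}=\lfloor(1+\lambda)n_l\rfloor$. The strong law for bounded martingale differences shows that the displayed event occurs for a set of indices $l$ of positive lower density. ∎

## 4 Likelihood Analysis

Two laws are *equivalent* if they have the same null sets. In that case, any sequence of tests whose level tends to zero also has power tending to zero. If the laws are *mutually singular*, there are tests based on the history up to time $n$ whose two error probabilities tend to zero.

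**Definition 4.** For $\mathbf k=(k_1,\dots,k_r)$, write $h(\mathbf k)=h(k_1)\cdots h(k_r)$. The *moment of order $r$* of $\mu$ is
$$M_r^\mu(\mathbf k)=\int g(\mathbf k)\,d\mu,\qquad g=f/\langle f,p^\mu\rangle.$$
The *centered degree* is $\ell(k)=k-m$.

**Theorem 2.** *Let $\mu$ and $\nu$ be mixing distributions on $\mathcal K$, used in Definition 2 with the same $m$, $\hat m$, $b$, and seed. The laws $\mathbb P_\mu$ and $\mathbb P_\nu$ are equivalent if, for some $z\in\mathbb R$,*
$$p^\mu=p^\nu\quad\text{and}\quad M_{b+1}^\mu(\mathbf k)-M_{b+1}^\nu(\mathbf k)=z\,\ell(\mathbf k)\ \text{ for all }\mathbf k\in\mathbb N^{b+1}.\tag{13}$$
*Otherwise they are mutually singular.*

*Proof.* If $p^\mu\ne p^\nu$, Lemma 2 gives singularity. Assume that both equal $p$.

We use the criterion of Kabanov, Liptser, and Shiryaev [17, Chapter VII, §6]. Suppose that two laws $\mathbb P$ and $\mathbb P'$ are equivalent on every $\mathcal F_t$, as they are here. Consider the sum over $t$ of the squared Hellinger distances between their conditional laws for the next step. If this sum is $\mathbb P$-almost surely finite, then $\mathbb P\ll\mathbb P'$. If it is $\mathbb P$-almost surely infinite, then $\mathbb P\perp\mathbb P'$.

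A group selects given nodes with degrees $\mathbf k\in\mathbb N^b$ with probability $t^{-b}q_t^\mu(\mathbf k)$, where
$$q_t^\mu(\mathbf k)=\int g(\mathbf k)(1+x_t(g))^{-b}\,d\mu,\qquad cM_b^\mu\le q_t^\mu\le CM_b^\mu.$$
The groups are conditionally independent, and the response does not depend on $\mu$. Up to constant factors, the squared Hellinger distance is therefore
$$\mathcal H_t=\sum_{\mathbf k\in\mathbb N^b}p_t(\mathbf k)\frac{(q_t^\mu(\mathbf k)-q_t^\nu(\mathbf k))^2}{q_t^\mu(\mathbf k)+q_t^\nu(\mathbf k)}.$$

Let $D=M_{b+1}^\mu-M_{b+1}^\nu$ and $h_{\mathbf k}=D(\mathbf k,\cdot)$. The function $h_{\mathbf k}$ has bounded increments, and $\langle h_{\mathbf k},p\rangle=M_b^\mu(\mathbf k)-M_b^\nu(\mathbf k)$. Expanding $(1+x)^{-b}$ for $x\ge-1/2$ gives
$$q_t^\mu(\mathbf k)-q_t^\nu(\mathbf k)=\langle h_{\mathbf k},p\rangle-b\langle h_{\mathbf k},p_t-p\rangle+r_t^\mu(\mathbf k)-r_t^\nu(\mathbf k),\tag{14}$$
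where $|r_t^\mu(\mathbf k)|\le C\int g(\mathbf k)x_t(g)^2\,d\mu$. By the Cauchy–Schwarz inequality,
$$r_t^\mu(\mathbf k)^2\le CM_b^\mu(\mathbf k)\int g(\mathbf k)x_t(g)^4\,d\mu,\tag{15}$$
and likewise for $\nu$.

*Case 1: some $h_{\mathbf k}$ is not a multiple of $\ell$.* Then (13) fails. For this $\mathbf k$, Corollary 1 and (15) show that the remainders in (14) are $\mathbb P_\mu$-almost surely square summable.

If $\langle h_{\mathbf k},p\rangle\ne0$, then (14) has a nonzero limit. Otherwise $h_{\mathbf k}$ is not affine, because the affine functions of $p$-mean zero are the multiples of $\ell$. Lemma 5 then shows that (14) is not square summable. Since $p_t(\mathbf k)\to p(\mathbf k)>0$, in both situations $\sum_t\mathcal H_t=\infty$ almost surely. The laws are singular.

*Case 2: every $h_{\mathbf k}$ is a multiple of $\ell$.* Then $D(\mathbf k,j)=D(\mathbf k,0)\ell(j)/\ell(0)$. As $D$ is symmetric, applying this identity to each coordinate gives (13).

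Moreover $M_b^\mu=M_b^\nu$, and $|D(\mathbf k,0)|\le M_b^\mu(\mathbf k)$ because $0\le g(0)\le1$. Since $\langle\ell,p_t-p\rangle=\kappa/t$, the first two terms on the right of (14) total at most $CM_b^\mu(\mathbf k)/t$ in absolute value. Using (15) and $\sum_{\mathbf k}p_t(\mathbf k)g(\mathbf k)\le C$, we obtain
$$\mathcal H_t\le\frac C{t^2}+C\int x_t(g)^4\,d(\mu+\nu).$$
By Corollary 1, this is $\mathbb P_\mu$-almost surely summable. Hence $\mathbb P_\mu\ll\mathbb P_\nu$, and the reverse relation follows by exchanging $\mu$ and $\nu$. ∎

Averaging (13) against $p$ in one or more coordinates shows that it forces all moments of order at most $b$ to agree. Those are the moments that independent groups drawn from a frozen degree distribution $p$ would determine. The additional moment comes from growth. The exceptional term $z\,\ell(\mathbf k)$ appears because the sum of the degrees is deterministic.

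## 5 Using a Regression Algorithm

Throughout this section, $b=1$ and $\mu$ has the form (8). Then
$$\alpha=\frac{1-F(0)}{1-g(0)},\qquad F(0)=\frac{Q(0)}{mp(0)},\qquad g(0)=\frac1{\langle f,p\rangle}<1.\tag{16}$$
If $f$ is known, substituting $p_n$ for $p$ estimates $\alpha$ with error $O_{\mathbb P}(n^{-1/2})$, by Theorem 1.

If $f$ is unknown, the analogous problem for independent observations is not identifiable, since part of the known component can be moved into the unknown one [14]. In a growing network, $g(0)$ can still be recovered as a regression slope.

**Algorithm 1.** *Input:* the history up to time $n$. *Output:* an estimate $\hat\alpha_n$.

1. Set $\hat F(k)=\min\{H_n(k)/(mnp_n(k)),\,1+k\}$, with $\hat F(k)=1+k$ if $p_n(k)=0$.
2. For $t_0\le t\le T=\lfloor n^{1/50}\rfloor$, set $\hat X_t=\langle\hat F,p_t\rangle-1$. Let $Y_t$ be the fraction of the $m$ targets selected in $G_t$ that have degree $0$.
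3. Compute
$$\hat s=\frac{\sum_{t\le T}\hat X_t\,\big(p_t(0)\hat F(0)-Y_t\big)}{\sum_{t\le T}p_t(0)\hat X_t^2}.$$
4. Return $\hat\alpha_n=(1-\hat F(0))/(1-\hat s)$, or $0$ if a denominator in steps 3 or 4 vanishes.

**Theorem 3.** *For $b=1$ and every mixture of the form (8), $\hat\alpha_n-\alpha=O_{\mathbb P}((\log n)^{-1/2})$.*

*Proof.* Let $X_t=\langle F,p_t\rangle-1=\alpha x_t(g)$. Then
$$\mathbb E[Y_t\mid\mathcal F_t]=p_t(0)\Big(1-\alpha+\frac{\alpha g(0)}{1+x_t(g)}\Big)=p_t(0)\big(F(0)-g(0)X_t\big)+O(X_t^2).$$

First consider the ratio in step 3 with $F$ and $X_t$ in place of their estimates. By Lemmas 2 and 5, its denominator divided by $\log T$ has a positive lower limit. The ratio differs from $g(0)$ by a fraction with the same denominator and with numerator
$$-\sum_{t\le T}X_t\big(Y_t-\mathbb E[Y_t\mid\mathcal F_t]\big)+O\Big(\sum_{t\le T}|X_t|^3\Big).$$
The martingale has predictable variation at most $\sum_{t\le T}X_t^2=O_{\mathbb P}(\log T)$. Stopping before this sum exceeds a large multiple of $\log T$ shows that the martingale is $O_{\mathbb P}(\sqrt{\log T})$. The second term has the same order, by Corollary 1 and the bound $\sum|X_t|^3\le(\sum X_t^2\sum X_t^4)^{1/2}$. The ratio is thus $g(0)+O_{\mathbb P}((\log n)^{-1/2})$.

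It remains to replace $F$ by $\hat F$. Let $\zeta=\|Z_n\|/n$, which is $O_{\mathbb P}(n^{-1/4})$ by Corollary 1. We claim that
$$|\hat F(k)-F(k)|\le C(1+k)\zeta/p(k).$$
If $p_n(k)\ge p(k)/2$, this follows from (1) and $F(k)\le1+k$. Otherwise $\zeta\ge p(k)/4$, and the error is at most $1+k$.

Put $\Lambda_t=\sum_v1/Q(k_t(v)-1)$, with $Q(-1)=1$. When a node of degree $k$ is selected $j\le m$ times, its term is multiplied by at most $e^{j/a(k)}\le1+4j/a(k)$, because $a\ge m/2$. The conditional mean of $j$ is at most $2a(k)/t$. Hence $\mathbb E\Lambda_{t+1}\le(1+8/t)\mathbb E\Lambda_t+1$, and $\mathbb E\Lambda_t=O(t^8)$.

Degrees are $O(t)$, and $1/p(k)=(1+a(k))/Q(k-1)$. Therefore
$$\sum_{t\le T}|\hat X_t-X_t|\le C\zeta\sum_{t\le T}t\Lambda_t=O_{\mathbb P}(n^{-1/4}T^{10})=o_{\mathbb P}(1).$$
Also $T|\hat F(0)-F(0)|=o_{\mathbb P}(1)$, and $X_t$ and $\hat X_t$ are bounded. The substitution thus changes the numerator and denominator in step 3 by $o_{\mathbb P}(1)$. Equation (16) completes the proof. ∎

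For the lower bound, fix a mixture of the form (8) with weight $\alpha_0<1$, and let $p$ and $F$ be as in Lemma 1. For $\alpha\in(\alpha_0,1)$, put
$$g_\alpha=1+(F-1)/\alpha,\qquad\mu_\alpha=(1-\alpha)\delta_1+\alpha\delta_{g_\alpha}.\tag{17}$$
Each $g_\alpha$ is a convex combination of $1$ and the original normalized kernel, and is not affine. Thus each $\mu_\alpha$ has the form (8). By the uniqueness in Lemma 2, all of them have the same $p$ and $F$.

**Theorem 4.** *Let $b=1$, and let $\tilde\alpha_n$ be any estimators based on the history up to time $n$, possibly using $F$. The set of $\alpha\in(\alpha_0,1)$ for which $\tilde\alpha_n-\alpha=o_{\mathbb P}((\log n)^{-1/2})$ under $\mu_\alpha$ has Lebesgue measure zero.*

*Proof.* In this family,
$$q_t^{\mu_\alpha}(k)=F(k)-X_t\,\frac{\alpha+F(k)-1}{\alpha+X_t}\ge cF(k),\qquad\alpha+X_t\ge\alpha/2.$$
The derivative of this expression in $\alpha$ is at most $C|X_t|F(k)$ in absolute value. The one-step likelihood ratio of $\mu_{\alpha+\omega}$ to $\mu_\alpha$ therefore has conditional second moment at most $\exp(C\omega^2X_t^2)$.

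Let $\omega_n=o((\log n)^{-1/2})$ and $\varepsilon>0$. Stop the likelihood ratio martingale before the step at which $C\omega_n^2\sum_tX_t^2$ would exceed $\varepsilon$. The stopped martingale has mean $1$ and variance at most $e^\varepsilon-1$. By Corollary 1, the probability of stopping before time $n$ tends to zero. The likelihood ratio at time $n$ thus tends to $1$ in probability. Consequently, the total variation distance $\tau_n(\alpha)$ between the two laws on $\mathcal F_n$ tends to zero for each $\alpha$.

We conclude with a shift argument of the kind used by Bahadur [3]. Let $E$ be the set in the statement. By dominated convergence and a diagonal choice, there are positive $\omega_n=o((\log n)^{-1/2})$ such that
$$\mathrm{err}_n(\alpha)=\mathbb P_{\mu_\alpha}\big(|\tilde\alpha_n-\alpha|\ge\omega_n/2\big)$$
has integral over $E$ tending to zero. On the other hand,
$$\mathrm{err}_n(\alpha)+\mathrm{err}_n(\alpha+\omega_n)\ge1-\tau_n(\alpha).$$
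Integrate over $E\cap(E-\omega_n)$, whose measure tends to that of $E$. The left side tends to zero, so $E$ has measure zero. ∎

## 6 Results

This section applies Theorem 2 to the interpretation of a fitted mixture. A *functional* means a finite linear combination of the evaluations $h\mapsto h(k)$. Under (13), a product of functionals of $g$ has the same mean under $\mu$ and $\nu$ in two cases: when it has at most $b$ factors, and when it has $b+1$ factors of which one annihilates $\ell$.

**Corollary 2.** *Let $b=1$ and $\mu=(1-\alpha)\delta_1+\alpha\delta_f$, with $0<\alpha<1$ and $f\in\mathcal K$.*

1. *If $f$ is affine, then for every $\alpha'\in(\alpha,1]$ there is an affine kernel $f'$ such that $(1-\alpha')\delta_1+\alpha'\delta_{f'}$ generates a law equivalent to $\mathbb P_\mu$.*
2. *If $f$ is not affine, then $\mathbb P_\mu$ is singular to the law generated by any single kernel in $\mathcal K$. Every $\nu$ with an equivalent law has $\nu(\{1\})\le1-\alpha$.*
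3. *If $f$ is not affine and $f(1)<1+1/m$, then every value in $[0,1-\alpha]$ equals $\nu(\{1\})$ for some $\nu$ with an equivalent law. The value $0$ is attained by a mixture of two kernels.*

*Proof.* For part 1, use the construction (17) with weight $\alpha'$, which preserves $p$ and $F$. Every normalized affine kernel has the form $1+y\ell$, so the second moments differ by a multiple of $\ell(k_1)\ell(k_2)$.

For part 2, choose $j$ with $\Delta^2g(j)\ne0$, and let $\lambda(h)=\Delta^2h(j)/\Delta^2g(j)$. This functional annihilates $1$ and $\ell$. If the laws are equivalent, then $\int\lambda\,d\nu=\int\lambda^2\,d\nu=\alpha$. The variance is positive, so $\nu$ is not a single kernel. The Cauchy–Schwarz inequality gives $\nu(\lambda\ne0)\ge\alpha$.

For part 3, the function $1+y(g-1)$ is a normalized kernel for all $y\in[0,y_1]$, for some $y_1>1$. Any distribution of $y$ on this interval whose first two moments equal $\alpha$ preserves $F$, $p$, and $M_2$. One such distribution is supported on the two points $y_1$ and $\alpha(y_1-1)/(y_1-\alpha)$, both of which are positive. Its convex combinations with $\mu$ give the remaining values. ∎

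Under the assumptions of part 3, the fitted share of random attachment is only an upper bound once arbitrary mixtures are allowed. No amount of data can then establish that random attachment is present.

When edges share a mechanism, much more can be recovered. For independent groups, linearly independent components are identified from groups of size three, and from groups of size four if the number of components is unrestricted [1, 18]. These sizes are optimal in that setting [18]. In a growing network, one observation fewer is enough.

**Corollary 3.** *Let $\mu$ consist of $s$ normalized kernels $g_1,\dots,g_s$ such that $g_1,\dots,g_s,\ell$ are linearly independent. If $b\ge2$, then $\mathbb P_\mu\perp\mathbb P_\nu$ for every $\nu\ne\mu$ with at most $s$ atoms. If $b\ge3$, this holds for every mixing distribution $\nu\ne\mu$.*

*Proof.* Assume (13). Choose functionals $\lambda_i$ with $\lambda_i(g_j)=\mathbf 1_{\{i=j\}}$ and $\lambda_i(\ell)=0$. For each $k$, the functional $h\mapsto h(k)-\sum_i\lambda_i(h)g_i(k)$ has second moment zero under $\mu$, and hence under $\nu$. Thus $g=\sum_i\lambda_i(g)g_i$ for $\nu$-almost every $g$. Averaging against $p$ gives $\sum_i\lambda_i(g)=1$.

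If $b\ge3$, then $\int(\lambda_i^2-\lambda_i)^2\,d\nu=0$. If $b\ge2$ and $\nu$ has at most $s$ atoms, the $\lambda_j$ are nonzero and orthogonal in $L^2(\nu)$, so they form a basis. The function $\lambda_i^2-\lambda_i$ is orthogonal to this basis and therefore vanishes.

In both cases $\lambda_i\in\{0,1\}$ almost surely, so $\nu$ is supported on $g_1,\dots,g_s$. Its weights $\int\lambda_i\,d\nu$ are those of $\mu$. ∎

No group size identifies every mixture. Fix a nonconstant kernel, and let $F$ and $p$ be given by Lemma 1 for its equal mixture with random attachment. Let $g=2F-1$ be the normalized kernel, and consider the kernels $1+y(g-1)$ for $0\le y\le1$. The uniform distribution of $y$ and its Gaussian quadrature rule with $\lceil(b+2)/2\rceil$ points both have mean $1/2$, so both have limit $p$. They also share their first $b+1$ moments. By Theorem 2, this continuum of mechanisms and this finite mixture generate equivalent laws.

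## 7 Conclusion and Future Work

For the kernels of Definition 1, one history distinguishes two mixtures exactly when condition (13) fails. This separates three regimes for the contribution of random attachment when each edge draws its own mechanism and there is one other kernel. If that kernel is known and non-affine, the error is of order at most $n^{-1/2}$. If it is unknown and non-affine, the optimal order is $(\log n)^{-1/2}$. If it is unknown and affine, the contribution is not identifiable. Algorithm 1 is meant to establish the rate and is not a practical procedure. The lower bound indicates that precise estimates from real networks must rely on assumptions about the kernels.

Several questions remain. We have not treated kernels with a steeper initial slope, which include linear in-degree attachment with $\hat m<m$, or mechanisms such as triadic closure that depend on more than the degree. Theorem 2 separates mixtures in pairs, and does not construct an estimator of the full moment $M_{b+1}$. Finally, the impossibility results apply to any observation derived from the history, but it is open whether the additional moment can be recovered from one unlabeled snapshot.
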